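# Adaptive Online Learning with Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic PAC-Bayes bound of Foster, Rakhlin and Sridharan adapts to the second moment and the KL complexity of every comparator, at an overhead of $\log n$ that is unavoidable in expectation. We determine the optimal overhead, up to constants, when the bound must instead hold with probability $1-\delta$. On sequences fixed in advance, the dependence on $n$ disappears. The overhead is $\log(1/\delta)$ if the learner may play mixtures of experts, and $1/\delta$ if it must play a single expert. If Nature can react to the learner's past moves, these become $\log n$ and $n^{1/3}\log^{2/3}(1/\delta)$.

In particular, a learner that plays single experts cannot attain the bound with polylogarithmic dependence on $n$ and $1/\delta$, which proves a conjecture of Chen, Luo and Wei. The upper bounds rest on a randomized rule that extracts a gain from arbitrarily many processes of different scales without paying for their number.

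## 1 Introduction

In statistical learning, an oracle inequality usually comes with a confidence level. Adaptive regret bounds, the online counterpart, are usually stated in expectation over the learner's coins. For a uniform bound of order $\sqrt n$ the difference hardly matters, since Azuma's inequality supplies confidence at a cost of $O(\sqrt{n\log(1/\delta)})$. An adaptive bound promises far less than $\sqrt n$ against favorable comparators, and this conversion erases the promise.

Consider the optimistic PAC-Bayes theorem of Foster, Rakhlin and Sridharan [1, Example 4.5]. Given a prior $\pi$ on countably many experts, it provides a strategy such that, for every mixture $f$,
$$
\mathbb E[\text{regret against } f]\ \lesssim\ \sqrt{V(f)\big(\mathrm{KL}(f|\pi)+\log n\big)}+\mathrm{KL}(f|\pi)+\log n. \tag{1}
$$
Here $V(f)$ is the expected sum of squared losses of an expert drawn from $f$. A learner told $V(f)$ and $\mathrm{KL}(f|\pi)$ in advance could drop both $\log n$ terms, so they are the price of adaptation. We ask how far (1) can be improved. Can this price be removed, and can the expectation be replaced by high probability?

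The two answers point in opposite directions. At any fixed confidence level the price can be removed entirely. Yet for a learner that plays single experts, confidence has a cost that is polynomial in $1/\delta$.

Both answers have the same source. To follow a volatile expert while keeping small regret against a quiet one, the learner needs a reserve of past gains. It must gamble to acquire the reserve, and it is exposed if the game ends during the gamble. On a fixed sequence, it can hide the gamble at a random position among $1/\delta$ candidates, and our lower bound shows that a learner playing single experts cannot do better. The main difficulty is to gamble at all scales of $V(f)$ at once, since a union bound over scales brings back a dependence on $n$.

### 1.1 Framework

Let $\mathcal I$ be a finite or countable set of experts with prior $\pi$, and let $n\ge2$. In round $t=1,\dots,n$ the learner chooses $\hat y_t\in\Delta(\mathcal I)$, using past outcomes and private randomness. It then sees $y_t\in[-1,1]^{\mathcal I}$ and pays $\langle\hat y_t,y_t\rangle$.

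A *mixing* learner may choose any point of $\Delta(\mathcal I)$. A *sampling* learner must choose a vertex $e_i$, as is necessary for non-convex losses such as the zero-one loss. Nature is *oblivious* if $y_{1:n}$ is fixed in advance, as in [1, Eq. (2)]. It is *reactive* if $y_t$ may depend on $\hat y_{1:t-1}$. With squares taken coordinatewise, we write
$$
\hat L=\sum_{t=1}^n\langle\hat y_t,y_t\rangle,\qquad L(f)=\sum_{t=1}^n\langle f,y_t\rangle,\qquad V(f)=\sum_{t=1}^n\langle f,y_t^2\rangle,\qquad \mathrm{KL}(f)=\mathrm{KL}(f|\pi).
$$
The letters $c,C$ denote positive absolute constants whose values may change.

### 1.2 Related Work

Cesa-Bianchi, Mansour and Stoltz [2] introduced the Prod algorithm and raised the problem of tuning it for all experts at once. Bound (1) solves this problem non-constructively, up to $\log n$. Chen, Luo and Wei [3] give efficient algorithms and many extensions, with the same logarithm. In their Section 5 they ask whether such bounds hold with high probability for a sampling learner, and conjecture that they may be impossible. The second-order bounds of [4, 5] measure variance relative to the learner's own play, which is a different quantity from $V(f)$.

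The trade-off between regret to a fixed expert and regret to the best expert is studied in [6, 7, 8, 9]. The lower bounds in [7, 8] show that a logarithmic overhead is necessary in expectation. Our reactive lower bound for mixing learners is a variant of that trade-off. A product trade-off resembling our Theorem 6(b) was proved in [6] for a restricted family of update rules. Our main contribution is the oblivious case.

The closest phenomenon we know of is due to Carmon and Hinder [10]. In stochastic convex optimization, they show that the price of adaptivity is logarithmic in expectation and doubly logarithmic at constant confidence. Their probability is over i.i.d. data. Here the data are arbitrary, and the price at constant confidence is bounded.

We borrow three standard devices: ladder epochs of random walks, random offsets that hide a decision from an oblivious opponent [11], and the reward-stack coupling from bandit theory [12].

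## 2 Achievability with Confidence: General Setup

**Definition 1.** A rate $\mathcal B(f;y_{1:n})$ is *$\delta$-achievable*, for given types of learner and Nature, if some learner guarantees against every Nature that
$$
P\Big(\hat L-L(f)\le\mathcal B(f;y_{1:n})\ \text{ for all } f\in\Delta(\mathcal I)\Big)\ge1-\delta .
$$
The *optimal overhead* $\Theta^\star(n,\delta)$ is the infimum of those $\Theta\ge1$ for which
$$
\mathcal B^\Theta(f;y_{1:n})=100\Big(\sqrt{V(f)(\mathrm{KL}(f)+\Theta)}+\mathrm{KL}(f)+\Theta\Big)
$$
is $\delta$-achievable for all $\mathcal I$ and $\pi$.

Any larger constant could replace $100$. The following theorem summarizes our results.

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for $n^{-1/3}\le\delta\le\delta_0$, the optimal overhead $\Theta^\star(n,\delta)$ is within absolute constant factors of the following values.*

| | Oblivious Nature | Reactive Nature |
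|---|---|---|
| Mixing learner | $\log(1/\delta)$ | $\log n$ |
| Sampling learner | $1/\delta$ | $n^{1/3}\log^{2/3}(1/\delta)$ |

In expectation, all four entries are $\log n$. Proofs are in the appendix.

## 3 Probabilistic Tools

Our main tool is a statement about stochastic processes. Let $X^1,\dots,X^J$ be real processes on $\{0,\dots,n\}$ that start at zero, and put $X^0\equiv0$. The *drawdown* of $X^k$ at time $t$ is
$$
D^k_t=\max_{s\le t}X^k_s-X^k_t .
$$
A *switching rule* picks $\kappa_t\in\{0,\dots,J\}$ before each round $t$, using the past of the processes and independent randomness. It collects
$$
W=\sum_{t=1}^n\big(X^{\kappa_t}_t-X^{\kappa_t}_{t-1}\big).
$$

**Proposition 2.** *For each integer $m\ge1$ there is a switching rule with the following property. Suppose $X^1,\dots,X^J$ are independent, and that $X^k_t-X^k_{t-1}\le3$ and $\mathbb E D^k_t\le7\cdot4^k$ for all $k$ and $t$. Then with probability at least $1-101/m$, we have $W\ge0$ and*
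$$
W\ge 4^r/2\qquad\text{for all } 1\le r\le k\le J \text{ such that } X^k_n\ge4m\,2^{k+r}.
$$

The rule probably loses nothing, and it gains whenever some process has risen far enough. The failure probability does not depend on $J$, although a single bad step of $X^J$ could outweigh the gains from all the other processes.

The other two tools are known. For $h>0$, define the penalized loss
$$
c^h_t(q)=\langle q,\ y_t+y_t^2/h\rangle .
$$
It is nonincreasing in $h$, it is at least $\langle q,y_t\rangle$, and it lies in $[-1,2]$ when $h\ge1$. Given strategies $q^a_t\in\Delta(\mathcal I)$ and a prior $w$ on their countable index set, *Prod at scale $h$* plays
$$
q_t=\sum_aw_{t,a}\,q^a_t,\qquad w_{t,a}\propto w_a\prod_{s<t}\Big(1-\frac{c^h_s(q^a_s)}{4h}\Big).
$$

**Lemma 3** (cf. [2])**.** *Let $h\ge1$. For every $T$ and every distribution $u$ on the index set, Prod at scale $h$ satisfies*
$$
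\sum_{t\le T}c^h_t(q_t)\le\sum_{t\le T}\sum_au_a\,c^{h/2}_t(q^a_t)+4h\,\mathrm{KL}(u|w). \tag{2}
$$
*Moreover, for every $q\in\Delta(\mathcal I)$,*
$$
\mathbb E_{I\sim q}\exp\big((y_{t,I}-c^h_t(q))/h\big)\le1. \tag{3}
$$

**Lemma 4** (Slud [13])**.** *If $0<p\le1/4$ and $k$ is an integer with $Tp\le k\le T$, then*
$$
P\big(\mathrm{Bin}(T,p)\ge k\big)\ge P\Big(\mathcal N(0,1)\ge\frac{k-Tp}{\sqrt{Tp(1-p)}}\Big).
$$

## 4 Achievable and Unachievable Bounds

### 4.1 Removing the Horizon

**Theorem 5.** *For all $n$, $\mathcal I$, $\pi$ and $\delta\in(0,1/2]$, the following rates are $\delta$-achievable against oblivious Nature.*

*(a) For a mixing learner,*
$$
40\sqrt{V(f)\big(\mathrm{KL}(f)+C\log(1/\delta)\big)}+4\,\mathrm{KL}(f)+\tfrac12 .
$$

*(b) For a sampling learner,*
$$
40\sqrt{V(f)\big(\mathrm{KL}(f)+C/\delta\big)}+4\,\mathrm{KL}(f)+\log(C/\delta).
$$

At any fixed confidence level, these rates match the bound of optimally tuned Prod up to constants, simultaneously for all comparators with $\mathrm{KL}(f)\ge 1$.

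**Example 4.1 (A fixed expert and the best expert).** Let $\mathcal F$ be a finite class with a distinguished element $f^\star$, and take any loss with values in $[0,1]$. Subtracting the loss of $f^\star$ from every expert's loss changes no regret and gives $V(f^\star)=0$. Put prior mass $1/2$ on $f^\star$ and spread the rest evenly.

By Theorem 5(b), with probability $0.99$ the regret is $O(1)$ against $f^\star$ and $O(\sqrt{n\log|\mathcal F|})$ against every other expert. In expectation this is impossible even for two experts [7, 8]. Compare [1, Example 4.4].

### 4.2 The Price of Confidence

Two experts suffice for all our lower bounds. Fix $\varepsilon\in(0,1/4]$, put $v=n\varepsilon$, and restrict Nature to the loss vectors $(\varepsilon,0)$, $(\varepsilon,1)$ and $(0,0)$.

**Theorem 6.** *Let $1\le b\le B$ and $\sqrt v\le B\le v/16$. Suppose a learner guarantees, with probability at least $1-\delta$,*
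$$
\hat L\le\min\{L(e_1)+b,\ L(e_2)+B\}. \tag{4}
$$

*(a) For a sampling learner and oblivious Nature, $\delta\ge\dfrac{v}{B^2}\,e^{-C(1+bB/v)}$.*

*(b) For a sampling learner and reactive Nature, $\delta\ge e^{-C(1+bB/v)}$. Moreover, $\delta\to1$ if $bB/v\to0$ and $B^2/v\to\infty$.*

*(c) For a mixing learner, oblivious Nature and $\delta\le1/4$, we have $\sqrt\delta+b/\sqrt v\ge e^{-CB^2/v}$.*

*(d) For a mixing learner, reactive Nature and $\delta\le1/4$, we have $b/\sqrt v\ge e^{-CB^2/v}$.*

**Example 4.2 (Nonnegative losses).** Take $\varepsilon=n^{-1/2}$ with $n$ large, so that $v=\sqrt n$, $V(e_1)\le1$ and $V(e_2)=L(e_2)$. Suppose that on every fixed sequence, with probability $1-\delta$, a sampling learner has regret at most $\Lambda\sqrt{V(e_i)+1}$ against both experts, where $\Lambda\ge1$.

This implies (4) with $b=2\Lambda$ and $B=2\Lambda\sqrt v$. The implication is immediate if $L(e_2)\le v$. Otherwise $L(e_2)>L(e_1)$, and the guarantee against the first expert suffices. When $\Lambda\le n^{1/8}$ we have $bB/v\le4$, so Theorem 6(a) gives
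$$
\Lambda\ge\min\{c/\sqrt\delta,\ n^{1/8}\}.
$$
Thus $\Lambda$ cannot be polylogarithmic in $n/\delta$, which proves the conjecture of [3].

For the rate (1) itself, the same argument applies with $b\asymp\log n$ and $B\asymp\sqrt{v\log n}$. Every sampling learner exceeds that rate with probability at least $c/\log n$ on some fixed sequence, and with probability $1-o(1)$ against some reactive Nature.

## 5 Strategies for Adaptive Learning with Confidence

We now construct the learners of Theorem 5. Both follow a benchmark strategy that moves to larger scales at random times, and both use Proposition 2 to collect a reserve that pays for those moves. The construction has two integer parameters $u_0\le M$ and a distribution $\nu$ on $\{u_0,\dots,M\}$.

**A chain of strategies.** Let $J=\lceil\log_4n\rceil$ and $h_k=4^k$. Let $a^k$ be Prod at scale $h_k$ over the experts, with prior $\pi$. Put $q^0=a^0$. For $k=1,\dots,J$, let $q^k$ be Prod at scale $h_k$ over the pair $\{q^{k-1},a^{k-1}\}$, with its two weights reset to $1/2$ at the times $\tau_k(1),\dots,\tau_k(M)$ defined next. Write
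$$
\ell^k_t=c^{h_k}_t(q^k_t),\qquad Y^k_t=\sum_{s\le t}\big(\ell^{k-1}_s-\ell^k_s\big).
$$
Set $\tau_k(1)=0$. For $u<M$, let $\tau_k(u+1)$ be the first $t\in(\tau_k(u),n]$ with $Y^k_t-Y^k_{\tau_k(u)}\ge h_k$, or $\infty$ if there is none. The resets divide time into *blocks*, and
$$
N_k=\max\{u\le M:\tau_k(u)\le n\}
$$
counts them. A large $N_k$ means that level $k$ has repeatedly beaten level $k-1$.

**The benchmark.** Draw thresholds $\theta_1,\dots,\theta_J$ independently from $\nu$, and put
$$
\sigma_k=n\wedge\min_{l\ge k}\tau_l(\theta_l),\qquad \gamma_k=n\wedge\min_{l\ge k}\tau_l(u_0)\le\sigma_k .
$$
In round $t$ the benchmark uses level $K_t=\#\{k\ge1:\sigma_k<t\}$, and its penalized loss is $\beta_t=\ell^{K_t}_t$. Both $K_t$ and the event $\{t\le\gamma_k\}$ are known before round $t$. With $\max\emptyset=0$, define
$$
K=\max\{k:\theta_k\le N_k\},\qquad G=\max\{k:u_0\le N_k\},\qquad U^k_t=\sum_{s\le t\wedge\gamma_k}(\beta_s-\ell^k_s).
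$$
Then $K_t\le K\le G$. On a fixed sequence, $q^k$, $N_k$, $\gamma_k$ and $G$ are not random. Finally, let
$$
\Phi_0(f)=L(f)+2V(f)+4\,\mathrm{KL}(f),\qquad \Phi_j(f)=L(f)+\frac{8V(f)}{h_j}+h_j\big(\mathrm{KL}(f)+6M\big)\quad(j\ge1).
$$

**Lemma 7.** *The following hold for every sequence and all thresholds.*

*(i) For all $f$ and $0\le j\le J$,*
$$
\sum_{t=1}^n\beta_t\le\Phi_j(f)+\mathbf 1\{K>j\}\,(5-N_K+\theta_K)\,h_K .
$$

*(ii) The drawdown of $U^k$ never exceeds $6h_k$. If $G\ge1$, then $U^G_n\ge(u_0-3)h_G$.*

*(iii) For all $f$ and $z\in[0,M]$,*
$$
\min_{0\le j\le J}\{\Phi_j(f)+zh_j\}\le L(f)+40\sqrt{V(f)(\mathrm{KL}(f)+M)}+4\,\mathrm{KL}(f)+z .
$$

By (i) and (iii), the benchmark has the desired regret up to a term of order $h_K$. By (ii), when that term is large some $U^k$ has risen far enough for Proposition 2 to pay for it.

**Example 5.1 (The mixing learner).** Let $m=2^d\in[101/\delta,202/\delta]$, $u_0=7$ and $\nu(u)\propto(11/10)^u$. Let $M=\lceil C_1\log m\rceil$ for a large absolute constant $C_1$. Run the rule of Proposition 2 on $X^k=\mathbb E_\theta U^k$. If it picks $k\ge1$ in a round $t\le\gamma_k$, play $q^k_t$. Otherwise play $\bar q_t=\mathbb E_\theta\,q^{K_t}_t$.

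**Example 5.2 (The sampling learner).** Let $m=\lceil300/\delta\rceil$, $u_0=5m+3$ and $M=6m+2$, and let $\nu$ be uniform. In each round draw $I^k_t\sim q^k_t$ independently for $k=1,\dots,J$. Run the rule of Proposition 2 on
$$
X^k_t=\sum_{s\le t\wedge\gamma_k}\big(\beta_s-y_{s,I^k_s}\big).
$$
If it picks $k\ge1$ in a round $t\le\gamma_k$, play $I^k_t$. Otherwise play a *fresh* independent draw $I_t\sim q^{K_t}_t$.

For finite $\mathcal I$, both learners use $O(|\mathcal I|\log n)$ arithmetic operations per round.

These guarantees concern one time fixed in advance, and they cannot be made simultaneous over time. The reactive Nature in the proof of Theorem 6 reacts only by choosing when to stop, so a simultaneous guarantee is subject to the lower bounds in the right column of Theorem 1. Our learners also need to know $\delta$. We leave open what a single learner can achieve at all confidence levels, and whether the nonparametric rates of [1, Example 4.3] admit a similar improvement.

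### References

[1] D. J. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. *NIPS*, 2015.

[2] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[3] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

[4] W. M. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[5] Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

[6] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

[7] M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.

[8] W. M. Koolen. The Pareto regret frontier. *NIPS*, 2013.

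[9] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.

[10] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[11] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71:291–307, 2005.

[12] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] E. V. Slud. Distribution inequalities for the binomial law. *Annals of Probability*, 5:404–412, 1977.

## A Probabilistic Tools

**Proof of Proposition 2.**

*The rule.* Divide the path of $X^k$ into consecutive *climbs*, the first of which begins at time $0$. There are $m2^{k-1}$ climbs of rank $1$, then $m2^{k-2}$ of rank $2$, and so on, ending with $m$ climbs of rank $k$. A climb of rank $r$ that begins at time $s$ ends at the first $t>s$ with $X^k_t-X^k_s\ge4^r$, and the next climb begins at $t$. A climb is *open* at time $t$ if it has begun but not ended by $t$. Each process has at most one open climb at any time.

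For each pair $r\le k$, independently *mark* one of the $m2^{k-r}$ climbs of rank $r$ of $X^k$, uniformly at random. Whenever a marked climb begins whose rank exceeds that of every marked climb begun earlier, the rule *adopts* it. If several begin together, it adopts one of highest rank. It follows the corresponding process until that climb ends or another is adopted, and otherwise picks $0$. An adopted climb that is still open at the next adoption is *dropped*.

*Reduction to two events.* Let $R$ be the highest rank of a marked climb begun by time $n$. If there is none, put $R=0$; in that case $W=0$.

A climb of rank $s$, finished or not, gains at most $4^s+3\le2\cdot4^s$. The climbs of $X^k$ of rank at most $r$ therefore gain at most
$$
\sum_{s=1}^r m2^{k-s}\cdot2\cdot4^s<4m2^{k+r}
$$
in total. If $X^k_n\ge4m2^{k+r}$, all of them must have ended, and so $R\ge r$. It suffices to show that $W\ge4^R/2$ when $R\ge1$.

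Adopted climbs have distinct ranks, and the last has rank $R$. Hence
$$
W\ge4^R-\sum_{r=1}^{R-1}2^{R+r-1}\ge4^R/2
$$
unless one of the following events occurs:

- $E_1$: a marked climb of rank $R$ is open at time $n$.
- $E_2$: an adopted climb of rank $r<R$ is dropped at a loss exceeding $2^{R+r-1}$.

*The event $E_1$.* Condition on the processes, and let $S$ be the highest rank of any climb begun by time $n$. A process that reaches rank $S\ge2$ has passed its marked climb of rank $S-1$. Thus $R\in\{S-1,S\}$.

So $E_1$ requires that, for some $k\ge S-1$, the climb of $X^k$ open at time $n$ is marked. That climb has rank at most $S\wedge k$, and therefore
$$
P(E_1\mid X^1,\dots,X^J)\le\sum_{k\ge S-1}\frac{2^{(S\wedge k)-k}}{m}\le\frac3m .
$$

*The event $E_2$.* Let $R_k$ be defined like $R$, but ignoring process $k$. For $r<R_k$, let $T_{k,r}\le n$ be the first time a marked climb of rank greater than $r$ begins in a process other than $k$.

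While a climb of $X^k$ is open, no other climb of $X^k$ begins. So an adopted climb of $X^k$ of rank $r$ can be dropped only if $r<R_k$, and only at time $T_{k,r}$. Its loss is then at most $D^k_{T_{k,r}}$.

Condition on the other processes and their marks. This fixes $R_k$ and $T_{k,r}$, and by independence it does not change the law of $X^k$ and its marks. Given also $X^k$, the marked climb of rank $r$ is open at $T_{k,r}$ with probability at most $2^{r-k}/m$. Since $R\ge R_k$, Markov's inequality bounds the conditional probability that the pair $(k,r)$ causes $E_2$ by
$$
\frac{2^{r-k}}m\,\min\Big\{1,\ \frac{14\cdot4^k}{2^{R_k+r}}\Big\}. \tag{5}
$$

If $k>R_k$, the sum of (5) over $r<R_k$ is at most $2^{R_k-k}/m$. If $k\le R_k$, use $\min\{1,x\}\le\sqrt x$ to bound (5) by $4\cdot2^{(r-R_k)/2}/m$, and sum over $r\le k$. In both cases the sum is at most $14\cdot2^{-|k-R_k|/2}/m$.

Finally, $R_k=R$ for all but at most one $k$. Hence
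$$
P(E_2)\le\frac{14}m\,\mathbb E\sum_k2^{-|k-R_k|/2}\le\frac{14}m\Big(1+\sum_{i\in\mathbb Z}2^{-|i|/2}\Big)\le\frac{98}m. \qquad\blacksquare
$$

**Proof of Lemma 3.** Put $\eta=1/(4h)$ and $z_{t,a}=c^h_t(q^a_t)$. Then $|\eta z_{t,a}|\le1/2$ and $z_{t,a}^2\le4\langle q^a_t,y_t^2\rangle$, so $z_{t,a}+\eta z_{t,a}^2\le c^{h/2}_t(q^a_t)$. The quantity
$$
\log\sum_aw_a\prod_{t\le T}(1-\eta z_{t,a})=\sum_{t\le T}\log\big(1-\eta c^h_t(q_t)\big)
$$
is at most $-\eta\sum_tc^h_t(q_t)$. By Jensen's inequality and the bound $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, it is at least
$$
-\eta\sum_{t,a}u_a(z_{t,a}+\eta z_{t,a}^2)-\mathrm{KL}(u|w).
$$
This proves (2). For (3), the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E e^{y_{t,I}/h}\le1+c^h_t(q)/h\le e^{c^h_t(q)/h}$. $\blacksquare$

## B Strategies

**Proof of Lemma 7.** Fix $k\ge1$. Note that $c^{h_k/2}_t\le c^{h_{k-1}}_t$ and $4\log2<3$. By (2), on any initial segment of a block, the sum of $\ell^k_t$ exceeds the $c^{h_{k-1}}$-loss of each of $q^{k-1}$ and $a^{k-1}$ by at most $3h_k$.

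Comparing with $a^{k-1}$ over at most $M$ blocks, and then applying (2) to $a^{k-1}$, gives
$$
\sum_{t=1}^n\ell^k_t\le L(f)+\frac{8V(f)}{h_k}+h_k\mathrm{KL}(f)+3Mh_k. \tag{6}
$$
Directly from (2), we also have $\sum_t\ell^0_t\le\Phi_0(f)$.

Comparing with $q^{k-1}$ shows that within a block, $Y^k$ never falls more than $3h_k$ below its value at the start of the block. In each of the first $M-1$ blocks, it stays less than $h_k$ above that value until the block ends. A completed block gains between $h_k$ and $h_k+3\le2h_k$. Consequently,
$$
Y^k_s\le2Mh_k\quad\text{and}\quad Y^k_t-Y^k_s\ge-4h_k\qquad\text{for } s\le t\le n,\ s\le\tau_k(M), \tag{7}
$$
$$
Y^k_{\tau_k(u)}\ge(u-1)h_k\quad\text{and}\quad Y^k_n-Y^k_{\tau_k(u)}\ge(N_k-u-3)h_k\qquad\text{for } u\le N_k. \tag{8}
$$

The times $\sigma_k$ are nondecreasing in $k$, so $k>K_t$ exactly when $t\le\sigma_k$. Telescoping over levels gives
$$
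\beta_t-\ell^j_t=\sum_{1\le k\le j}\mathbf 1\{t\le\sigma_k\}(Y^k_t-Y^k_{t-1})-\sum_{k>j}\mathbf 1\{t>\sigma_k\}(Y^k_t-Y^k_{t-1}). \tag{9}
$$

*(i)* Summing (9) over $t$ yields
$$
\sum_t(\beta_t-\ell^j_t)=\sum_{1\le k\le j}Y^k_{\sigma_k}-\sum_{k>j}\big(Y^k_n-Y^k_{\sigma_k}\big).
$$
Since $\sigma_k\le\tau_k(M)$, the first sum is at most $3Mh_j$ by (7). It is empty when $j=0$.

In the second sum, the terms with $k>K$ vanish because $\sigma_k=n$. If $K>j$, then $\sigma_K=\tau_K(\theta_K)$, and the term $k=K$ is at least $(N_K-\theta_K-3)h_K$ by (8). The remaining terms total at least $-\frac43h_K$ by (7). Adding the bound on $\sum_t\ell^j_t$ proves (i).

*(ii)* Take $j=k$ in (9). The second sum vanishes for $t\le\gamma_k$, so
$$
U^k_t=\sum_{l=1}^kY^l_{t\wedge\gamma_k\wedge\sigma_l}.
$$
By (7), its drawdown is at most $\sum_{l\le k}4h_l\le6h_k$. If $G\ge1$, then $\gamma_G=\tau_G(u_0)$. By (7) and (8), $U^G_n\ge(u_0-1)h_G-\frac43h_G$.

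*(iii)* Write $V=V(f)$ and $A=\mathrm{KL}(f)+M$. If $V<16A$, take $j=0$ and use $2V\le8\sqrt{VA}$. Otherwise take the largest $j$ with $h_j\le\sqrt{V/A}$. Then $1\le j\le J$, and $8V/h_j+7h_jA\le39\sqrt{VA}$. $\blacksquare$

**Proof of Theorem 5(a).** Fix the sequence and use the learner of Example 5.1. For $7\le N\le M$,
$$
\sum_{u=7}^N\nu(u)(5-N+u)=\nu(7)\Big(\frac{11}{10}\Big)^{N-7}\,\sum_{s=0}^{N-7}\Big(\frac{10}{11}\Big)^s(5-s).
$$
The infinite series $\sum_{s\ge0}(10/11)^s(5-s)$ equals $-55$, so only finitely many of its partial sums are positive. The display is therefore at most $C_0\nu(7)$ for an absolute constant $C_0$. If $C_1$ is large enough, then $3C_0\nu(7)\le m^{-2}$.

For $k\ge1$, the event $\{K=k\}$ is the intersection of $\{\theta_k\le N_k\}$ with an event independent of $\theta_k$, and it is empty for $k>G$. Averaging Lemma 7(i) over the thresholds gives, for all $j$ and $f$,
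$$
\sum_t\mathbb E_\theta\beta_t\le\Phi_j(f)+C_0\nu(7)\sum_{k=1}^Gh_k\le\Phi_j(f)+\frac{h_G}{2m^2}. \tag{10}
$$
Losses are at most penalized losses, so $\hat L\le\sum_t\mathbb E_\theta\beta_t-W$.

The processes $X^k$ are deterministic and have increments at most $3$. By Lemma 7(ii) and averaging, their drawdowns are at most $6h_k$. So the conclusion of Proposition 2 holds with probability at least $1-\delta$.

If $G>d$, then $X^G_n\ge4h_G=4m2^{G+r}$ for $r=G-d$, and hence $W\ge h_G/(2m^2)$. If $G\le d$, then $h_G/(2m^2)\le1/2$ and $W\ge0$. In either case $\hat L\le\Phi_j(f)+1/2$ for all $j$ and $f$. Lemma 7(iii) with $z=0$ completes the proof. $\blacksquare$

**Proof of Theorem 5(b).** Fix the sequence and use the learner of Example 5.2.

*Hypotheses of Proposition 2.* Given the thresholds, the processes $X^k$ are independent and have increments at most $3$. We have $X^k=U^k-\xi^k$, where
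$$
\xi^k_t=\sum_{s\le t\wedge\gamma_k}\big(y_{s,I^k_s}-\ell^k_s\big)
$$
has independent increments. For fixed $t$, inequality (3) shows that $s\mapsto\exp((\xi^k_t-\xi^k_{t-s})/h_k)$ is a nonnegative supermartingale started at $1$. The maximal inequality gives
$$
P\Big(\max_{s\le t}(\xi^k_t-\xi^k_s)>xh_k\Big)\le e^{-x}. \tag{11}
$$
Together with Lemma 7(ii), this yields $\mathbb E[D^k_t\mid\theta]\le7h_k$. So Proposition 2 applies conditionally on the thresholds.

*The fresh draws.* By construction,
$$
\hat L=\sum_t\beta_t-W+\zeta,
$$
where $\zeta$ is the sum of $y_{t,I_t}-\beta_t$ over the rounds with a fresh draw. Fresh draws affect no other part of the algorithm. Also $\beta_t\ge c^{h_K}_t(q^{K_t}_t)$, because $K_t\le K$. Conditionally on all the other randomness, (3) therefore gives
$$
P(\zeta>xh_K)\le e^{-x}\qquad\text{for every } x\in\mathbb R. \tag{12}
$$

*Four good events.*

1. The conclusion of Proposition 2 holds. This fails with probability at most $101/m$.
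2. If $G\ge1$, then $\xi^G_n\le mh_G$. Since $G$ is not random, (11) bounds the failure probability by $e^{-m}$.
3. We have $\zeta\le h_K\log m$. By (12), this fails with probability at most $1/m$.
4. If $K\ge1$, then $\zeta\le(N_K-\theta_K-5)h_K+h_G/2$.

Each $\theta_k$ is uniform on $m$ values. By (12), the fourth event fails with probability at most
$$
\sum_{k=1}^Ge^{5-4^{G-k}/2}\ \mathbb E\big[\mathbf 1\{\theta_k\le N_k\}e^{\theta_k-N_k}\big]\le\frac{e^5}{m(1-e^{-1})}\sum_{i\ge0}e^{-4^i/2}\le\frac{175}m .
$$
So all four hold with probability at least $1-300/m\ge1-\delta$. Assume that they do.

*Conclusion.* If $j\ge K$, then Lemma 7(i), the bound $W\ge0$ and the third event give $\hat L\le\Phi_j(f)+h_j\log m$.

If $j<K$, then $G\ge1$. Lemma 7(ii) and the second event give $X^G_n\ge5mh_G-mh_G=4m2^{G+G}$, so $W\ge h_G/2$. Lemma 7(i) and the fourth event then give $\hat L\le\Phi_j(f)$.

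Lemma 7(iii) with $z=\log m$ completes the proof. $\blacksquare$

## C Lower Bounds and the Optimal Overhead

**Proof of Theorem 6.** Let $w_t$ be the learner's weight on expert 2. Put $g_t=y_{t,1}-y_{t,2}$ and $Z_t=\sum_{s\le t}w_sg_s$. Then
$$
\hat L-L(e_1)=-Z_n,\qquad\hat L-L(e_2)=\sum_tg_t-Z_n .
$$
Let $\alpha=8B/v\le1/2$ and $p=(1-\alpha)\varepsilon$. Let $Q$ be the law under which $y_{t,1}=\varepsilon$ and the $y_{t,2}$ are i.i.d. Bernoulli$(p)$, independent of the learner's coins. Under $Q$, each $g_t$ has mean $\alpha\varepsilon$ and variance at most $\varepsilon$.

*(a)* Take two independent i.i.d. sequences with the law of $g_t$, and let $S_k$ and $S'_k$ be their partial sums. In each round, let $g_t$ be the next unused term of the first sequence if the learner picks expert 2, and of the second sequence otherwise. Given the past and the learner's coins, this term is a new draw, so the construction realizes $Q$. If $H_t$ counts the picks of expert 2 up to time $t$, then
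$$
Z_t=S_{H_t},\qquad\hat L-L(e_2)=S'_{n-H_n}.
$$

Set $T=\lceil(\alpha^{-2}+b/\alpha)/\varepsilon\rceil$ and $s=T\varepsilon$. The hypotheses imply $v\ge256$, so $s\le v/64+v/8+1/4\le v/4$. We record that
$$
T\le n/4,\qquad\max\{1,b,\sqrt s\}\le\alpha s,\qquad\alpha^2s\le2+8bB/v .
$$
Consider the independent events
$$
E=\{S_k<-b\text{ for all }T\le k\le2T\},\qquad F=\{S'_k>B\text{ for all }n/2\le k\le n\}.
$$
Since $\mathbb ES'_k\ge4B$ for $k\ge n/2$, Kolmogorov's inequality gives $Q(F)\ge1-v/(9B^2)\ge8/9$.

To bound $Q(E)$, write $S_T=s-\mathrm{Bin}(T,p)$. Apply Lemma 4 to the integer
$$
k=\lfloor Tp+5\alpha s\rfloor+1\le Tp+6\alpha s\le4s\le T .
$$
Since $Tp=s-\alpha s$ and $Tp(1-p)\ge3s/8$, we obtain
$$
Q(S_T<-4\alpha s)\ge P\big(\mathcal N(0,1)\ge10\alpha\sqrt s\big).
$$
Over the next $T$ steps the drift adds at most $\alpha s$. With probability at least $3/4$, the centered partial sums of those steps stay below $2\sqrt s\le2\alpha s$. The walk then remains below $-\alpha s\le-b$. Thus $Q(E)\ge e^{-C(1+bB/v)}$.

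On $E\cap F$ there are two possibilities. If $H_n<2T$, the regret against expert 2 exceeds $B$. Otherwise $H_t$ passes through every integer in $[T,2T]$, and $Z_t<-b$ for at least $T$ values of $t$.

The first possibility has probability at most $\delta$. For the second, note that $Q(Z_t<-b)\le\delta$ for each fixed $t$, because $y_{1:t}$ followed by zeros is an allowed sequence. Markov's inequality bounds its probability by $n\delta/T$. Since $n/T=v/s\le\alpha^2v$,
$$
\tfrac89\,Q(E)\le\delta+\frac{n\delta}T\le2\delta\alpha^2v=\frac{128\,\delta B^2}v .
$$

*(b)* Let Nature follow $Q$ until $Z_t<-b$, and play zeros from then on. Let
$$
E'=\{S_k<-b\text{ for some }k\le n/2\}\supseteq E .
$$
On $E'\cap F$, either Nature stops, or $H_n<n/2$ and the regret against expert 2 exceeds $B$. In both cases (4) fails. Hence $\delta\ge Q(E')\big(1-v/(9B^2)\big)$, which gives the first claim.

For the second claim, $b\alpha\to0$. Consider the first $T'=\lceil b/(\alpha\varepsilon)\rceil\le T$ steps of $S$. They are bounded, and their total variance is of order $s'=T'\varepsilon\sim b/\alpha\to\infty$. Both $b$ and the total drift $\alpha s'$ are $o(\sqrt{s'})$. By the functional central limit theorem for triangular arrays, the normalized walk converges to Brownian motion on $[0,1]$, whose minimum is almost surely negative. So $Q(E')\to1$, and $\delta\to1$.

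*(c)* Let $Q_0$ be defined like $Q$ with $\alpha=0$. Then
$$
\mathrm{KL}(Q|Q_0)\le\frac{n(\alpha\varepsilon)^2}{\varepsilon(1-\varepsilon)}\le\frac{86B^2}v .
$$
Under $Q$, the sum $\sum_tg_t$ has mean $8B$ and variance at most $B^2$, so it is at least $2B$ with probability at least $35/36$. Together with (4), this shows that $A=\{Z_n\ge\sqrt v\}$ has $Q(A)\ge1/2$. By data processing, $\mathrm{KL}(Q|Q_0)\ge\frac12\log(1/Q_0(A))-\log2$. Since $B^2\ge v$,
$$
Q_0(A)\ge e^{-CB^2/v}. \tag{13}
$$
Under $Q_0$, the process $Z$ is a martingale with $\mathbb EZ_n^2\le v$, and $Q_0(Z_n<-b)\le\delta$. By Cauchy–Schwarz, $\mathbb EZ_n^+=\mathbb EZ_n^-\le b+\sqrt{\delta v}$. So $Q_0(A)\le b/\sqrt v+\sqrt\delta$, and (13) gives the claim.

*(d)* Draw a sequence from $Q$ or from $Q_0$, and let Nature stop as in (b). Whenever (4) holds, Nature has not stopped. So $Q(A)\ge1/2$ and (13) follow as before. Under $Q_0$, the process $Z_t+b+1$ is now a nonnegative martingale, which gives $Q_0(A)\le2b/\sqrt v$. $\blacksquare$

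**Proof of Theorem 1.**

*Upper bounds.* Theorem 5 gives the oblivious column.

For a mixing learner against reactive Nature, take $m=2^J$ in Example 5.1 and always play $\bar q_t$. This strategy is deterministic, and $h_G\le m^2$. By (10) and Lemma 7(iii), its regret on every sequence is at most
$$
40\sqrt{V(f)(\mathrm{KL}(f)+M)}+4\,\mathrm{KL}(f)+\tfrac12,\qquad M=O(\log n).
$$

For a sampling learner, let $h=(n/\log(1/\delta))^{1/3}\ge1$. Feed the deterministic strategy the losses $(y_t+y_t^2/h)/2$, which are coordinatewise at most $|y_t|$ in absolute value, and sample from its output. Inequality (3) holds conditionally in each round, even against reactive Nature. So with probability $1-\delta$, for all $f$,
$$
\hat L-L(f)\le80\sqrt{V(f)(\mathrm{KL}(f)+M)}+8\,\mathrm{KL}(f)+1+\frac{V(f)}h+h\log\frac1\delta .
$$
With $\Theta_1=n^{1/3}\log^{2/3}(1/\delta)$, the last two terms total at most $\sqrt{V(f)\Theta_1}+\Theta_1$. Hence $\Theta^\star\le\Theta_1+M=O(\Theta_1)$.

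*Lower bounds.* Take $\delta_0$ small, so that $n\ge\delta_0^{-3}$ is large. Suppose $\mathcal B^\Theta$ is $\delta$-achievable. Every entry of the table is at most $n^{2/5}$, so we may assume $\Theta\le n^{2/5}$.

Use the two-expert problem with $\varepsilon=1/4$ and the uniform prior. Subtract $y_{t,1}$ from both coordinates before showing them to the learner. Regrets are unchanged, while $V(e_1)=0$ and $V(e_2)\le n$. So (4) holds with $b=200\Theta$ and $B=400\sqrt{n\Theta}$. These values satisfy the hypotheses of Theorem 6, and
$$
B^2/v\asymp\Theta,\qquad bB/v\asymp\Theta^{3/2}/\sqrt n,\qquad b/\sqrt v\le400\,n^{-1/10}\le400\,\delta^{3/10}.
$$
Part (c) gives $\Theta\ge c\log(1/\delta)$, part (d) gives $\Theta\ge c\log n$, and part (b) gives $\Theta\ge cn^{1/3}\log^{2/3}(1/\delta)$. For the remaining entry, either $\Theta\ge n^{1/3}\ge1/\delta$, or $bB/v\le C$ and part (a) gives $\Theta\ge c/\delta$. $\blacksquare$
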